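\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{The Extremal Law for the Non-central Limits arising from the Scattering Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For wavelets of low vanishing order, Liu, Sheu and Wu proved that the second-order neural activation scattering transform (NAST) of a long-range dependent Gaussian process can have a non-Gaussian large-scale limit. The law of this limit depends on the wavelet. We determine how non-Gaussian it can be. For each Hermite rank and memory exponent there is one law whose standardized moments and cumulants dominate those of the limit for every wavelet. No wavelet attains this law, and an explicit family of wavelets converges to it. For the modulus activation, the limit had been identified with a chi-square law. We show that it stays away from that law uniformly in the wavelet: we compute the smallest Zolotarev distance in closed form and find the exact order of the smallest Kolmogorov distance. We also find the exact rate, uniform in the wavelet, at which the limits become Gaussian near the boundary of the central regime. The proofs rest on a sharp conformally invariant inequality for Feynman diagram integrals, in which Riesz energies replace the Lebesgue norms of Beckner's multilinear inequality.
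\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The scattering transform \cite{mallat} alternates wavelet convolutions with the modulus, and its second-order coefficients are used to measure intermittency in time series \cite{bruna}. Liu, Sheu and Wu \cite{LSW} allowed general activation functions and studied the second-order {\em neural activation scattering transform} (NAST)
\[
U^{A_1,A_2}[j_1,j_2]X=A_2\big(A_1(X\star\psi_{j_1})\star\psi_{j_2}\big),\qquad \psi_j(t)=2^{-j}\psi(2^{-j}t),
\]
of a long-range dependent Gaussian process $X$ as $j_2\to\infty$. Two numbers govern the answer: the Hermite rank $r$ of $A_1$, and an exponent $\gamma$ that measures the memory left in $X\star\psi_{j_1}$. If $r\gamma>1$, the rescaled argument of $A_2$ has a Gaussian limit. If $r\gamma<1$, the limit is an $r$-fold Wiener--It\^o integral.

The two regimes are not equally convenient for inference. In the first, standardization removes the wavelet from the marginal law of the limit. In the second, the standardized limit $V_\psi$ still involves $\psi$. For the modulus, where $r=2$, the discussion following Theorem~3 of \cite{LSW} identifies $V_\psi$ with a standardized chi-square variable and supports this by a quantile plot. That computation treats the kernel $\hat\psi(\lambda_1+\lambda_2)$ as the product $\hat\psi(\lambda_1)\hat\psi(\lambda_2)$, so it is not valid. The limit theorems of \cite{LSW} do not depend on it.

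One might still hope that a well-designed wavelet makes the chi-square law nearly correct. General bounds do not rule this out, because the chi-square law belongs to the second Wiener chaos. We ask how close one can get and, for every rank, how far $V_\psi$ can be from Gaussian.

\subsection{Our contribution}

First, we find a single random variable $V_*$, depending only on $r$ and $\gamma$, such that
\[
\sup_\psi|\kappa_k(V_\psi)|=\kappa_k(V_*),\qquad \sup_\psi|\E V_\psi^k|=\E V_*^k\qquad\text{for all }k\ge3,
\]
where $\kappa_k$ is the $k$-th cumulant. One explicit family of wavelets approaches all these suprema at once (Theorem \ref{thm:law}). For $r=2$, the variable $V_*$ is a weighted sum of chi-square variables with explicit weights.

Second, for $r=2$ we give sharp lower bounds on the error of the chi-square law (Theorem \ref{thm:chi}). In Zolotarev's metric $\zeta_3$, the infimum of the error over all wavelets is
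\[
\frac{\sqrt2}{3}\left(1-\frac{\Gamma(1-\frac{3\gamma}{2})\,\Gamma(1-\gamma)^3}{\Gamma(1-\frac\gamma2)^3\,\Gamma(1-2\gamma)^{3/2}}\right)>0 .
\]
In the Kolmogorov metric it is of exact order $\sqrt\gamma$.

Third, as $\varepsilon=1-r\gamma$ tends to zero, the largest total variation distance between $V_\psi$ and the normal law is of exact order $\varepsilon^{3/2}$ for even $r$ and $\varepsilon^2$ for odd $r$ (Theorem \ref{thm:clt}).

All three results come from a sharp inequality for the diagram integrals that make up the cumulants (Theorem \ref{thm:graph}), which holds in every dimension.

Throughout, $N$ and $N_n$ are independent standard normal variables, $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$, and $\star$ denotes convolution. We write $A\asymp B$ when $A/B$ lies between two positive constants.

Section \ref{sec:prelim} sets up the function spaces and their symmetries. Section \ref{sec:nast} recalls the non-central limits and discusses earlier work. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Three auxiliary lemmas are proved in the appendices.

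\section{Preliminaries}\label{sec:prelim}

We use the wavelets of \cite{LSW}.

\begin{Assumption}\label{ass:wavelet}
The wavelet $\psi\in L^1(\R)\cap L^2(\R)$ is real, and $\hat\psi(\lambda)=C_\psi(\lambda)|\lambda|^\alpha$, where $C_\psi$ is bounded and continuous and $C_\psi(0)>0$.
\end{Assumption}

Let $\cW_\alpha$ be the set of these wavelets. It is convex and does not contain $0$. We assume $0<\alpha<2$, which covers the whole non-central regime of rank $r\ge2$.

\subsection{Riesz energy}

Fix a dimension $d\ge1$; time series correspond to $d=1$. For $0<s<d$, let $\mu_s(d\xi)=c_s|\xi|^{s-d}d\xi$, where $c_s>0$ is chosen so that $|x|^{-s}=\int e^{ix\cdot\xi}\mu_s(d\xi)$ as distributions. Riesz's composition formula reads
\begin{equation}\label{eq:riesz}
\mu_s\star\mu_t=\mu_{s+t}\qquad(s+t<d).
\end{equation}
Let $\cE_s$ be the real Hilbert space of real distributions $f$ with $\hat f\in L^2(\mu_s)$, normed by $\|f\|_s^2=\int|\hat f|^2d\mu_s$. It contains the real functions in $L^1\cap L^2$. Both $C_c^\infty(\R^d)$ and the set of $f$ with $\hat f\in C_c^\infty(\R^d\setminus\{0\})$ are dense in it. The maps
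\[
T_{y,\tau}f(x)=\tau^{s/2-d}f\big((x-y)/\tau\big),\qquad y\in\R^d,\ \tau>0,
\]
form a group of isometries of $\cE_s$.

\subsection{Diagram integrals}

\begin{Definition}
An {\em $s$-regular graph} is a connected simple graph $G$ on the vertices $1,\dots,k$, $k\ge2$, with edge weights $w_e>0$ such that $\sum_{e\ni i}w_e=s$ for every vertex $i$.
\end{Definition}

If $k\ge3$, connectedness forces $w_e<s$ for every edge. Orient the edges and attach a variable $\eta_e\in\R^d$ to each. Let $\xi_i$ be the sum of the variables leaving $i$ minus the sum of those entering $i$. For $f_1,\dots,f_k\in\cE_s$, put
\begin{equation}\label{eq:Lambda}
\Lambda_G(f_1,\dots,f_k)=\int\prod_{i=1}^k\hat f_i(\xi_i)\prod_e\mu_{w_e}(d\eta_e).
\end{equation}
The generalized Cauchy--Schwarz inequality \cite{finner} states that, on a product of $\sigma$-finite measure spaces,
\begin{equation}\label{eq:CS}
\int\prod_i|F_i|\le\prod_i\|F_i\|_{L^2}
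\end{equation}
if each variable occurs in exactly two of the $F_i$, each norm being taken in the variables of $F_i$. By \eqref{eq:riesz}, the function $\hat f_i(\xi_i)$ of the variables $(\eta_e)_{e\ni i}$ has norm $\|f_i\|_s$. Hence \eqref{eq:Lambda} converges absolutely and $|\Lambda_G|\le\prod_i\|f_i\|_s$. For $k=2$, $\Lambda_G$ is the inner product of $\cE_s$.

For $f_i\in L^1\cap L^\infty$ we also have
\begin{equation}\label{eq:xspace}
\Lambda_G(f_1,\dots,f_k)=\int\prod_{i=1}^kf_i(x_i)\prod_{e=\{i,j\}}|x_i-x_j|^{-w_e}\,dx_1\cdots dx_k .
\end{equation}
To see this, use the Gaussian mixture
\begin{equation}\label{eq:mixture}
(\delta^2+|x|^2)^{-q}=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}e^{-t\delta^2}e^{-t|x|^2}dt .
\end{equation}
It shows that $(\delta^2+|x|^2)^{-w/2}$ has a finite spectral measure, whose density increases to that of $\mu_w$ as $\delta\downarrow0$. For these kernels \eqref{eq:xspace} is Fubini's theorem. For $f_i\ge0$, let $\delta\downarrow0$, using monotone convergence on the right and dominated convergence on the left. The general case follows by linearity.

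By \eqref{eq:xspace} and density, $\Lambda_G$ is unchanged when the same $T_{y,\tau}$ is applied to all its arguments.

\subsection{Stereographic projection and bubbles}\label{sec:sphere}

Let $d\omega$ be the uniform probability measure on the sphere $S^d$, whose area is $|S^d|$. Put
\[
\Pi(x)=\Big(\frac{2x}{1+|x|^2},\frac{|x|^2-1}{1+|x|^2}\Big),\qquad\rho(x)=\frac2{1+|x|^2},\qquad\Pi^*F=\frac{\rho^{d-s/2}}{|S^d|}\,F\circ\Pi
\]
for $F\in C(S^d)$. The Jacobian of $\Pi$ is $\rho^d$, and $|\Pi(x)-\Pi(x')|^2=\rho(x)\rho(x')|x-x'|^2$. So \eqref{eq:xspace} becomes
\begin{equation}\label{eq:sphere}
\Lambda_G(\Pi^*F_1,\dots,\Pi^*F_k)=\int\prod_iF_i(\omega_i)\prod_{e=\{i,j\}}|\omega_i-\omega_j|^{-w_e}\,d\omega_1\cdots d\omega_k .
\end{equation}
Let $J_G$ be the value of \eqref{eq:sphere} when all $F_i=1$, and let
\[
I(s)=\|\Pi^*1\|_s^2=\iint|\omega-\omega'|^{-s}d\omega\,d\omega' .
\]
The space $\Pi^*C(S^d)$ contains $C_c^\infty(\R^d)$, so it is dense in $\cE_s$. By \eqref{eq:sphere}, the rule $Q_R\Pi^*F=\Pi^*(F\circ R^{-1})$ extends to a strongly continuous action of the orthogonal group $O(d+1)$ on $\cE_s$ by isometries. This action preserves every $\Lambda_G$.

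The {\em bubbles} are the functions
\[
b(x)=(1+|x|^2)^{s/2-d},\qquad b_{y,\tau}=T_{y,\tau}b .
\]
They are integrable and have equal norms, and $\hat b>0$ by \eqref{eq:mixture}. The quotients $c(\tau^2+|x-y|^2)/(1+|x|^2)$ with $c,\tau>0$ are exactly the functions $h\circ\Pi$, where $h$ is affine and positive on $S^d$. Hence the positive multiples of bubbles are the functions $\Pi^*(h^{s/2-d})$. It follows that each $Q_R$ permutes the bubbles. It fixes $b$, which is a multiple of $\Pi^*1$.

For $d=1$ we use Dyson's integral (see \cite{FW}),
\begin{equation}\label{eq:dyson}
\int_{(S^1)^n}\prod_{i<j}|\omega_i-\omega_j|^{-w}\,d\omega_1\cdots d\omega_n=\frac{\Gamma(1-nw/2)}{\Gamma(1-w/2)^n},\qquad0\le w<2/n .
\end{equation}
In particular, $I(s)=\Gamma(1-s)/\Gamma(1-s/2)^2$.

\section{Non-central limits of the neural activation scattering transform}\label{sec:nast}

Let $d=1$, $r\ge2$ and $0<\gamma<1/r$, and set $s=r\gamma$. Let $W$ be the standard Hermitian Gaussian random measure on $\R$.

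\begin{Definition}
For nonzero $f\in\cE_s$, define the $r$-fold Wiener--It\^o integral
\[
Z(f)=c_\gamma^{r/2}\int'_{\R^r}\frac{\hat f(\lambda_1+\dots+\lambda_r)}{|\lambda_1\cdots\lambda_r|^{(1-\gamma)/2}}\,W(d\lambda_1)\cdots W(d\lambda_r),\qquad V_f=\frac{Z(f)}{\sqrt{r!}\,\|f\|_s}.
\]
\end{Definition}

By \eqref{eq:riesz}, $V_f$ has mean $0$ and variance $1$. By hypercontractivity, $f\mapsto V_f$ is continuous into every $L^p$, $p<\infty$.

These variables are the limits found in \cite[Theorems 3 and 4]{LSW}. Let $\psi\in\cW_\alpha$, and let $X$ be one of the following.
\begin{itemize}
\item A stationary Gaussian process with spectral density $C_X(\lambda)|\lambda|^{\beta-1}$, where $0<\beta<1$ and $C_X$ is bounded, continuous, positive at $0$, and $O(|\lambda|^{-\beta'})$ at infinity for some $\beta'>\beta$. Then $\gamma=2\alpha+\beta$.
\item A fractional Brownian motion of index $H$. Then $\gamma=2(\alpha-H)$.
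\end{itemize}
Let $\sigma^2$ be the variance of $X\star\psi_{j_1}$. Suppose that $A_1(\sigma\,\cdot)$ is square integrable for the Gaussian measure and has Hermite rank $r$. If $0<\gamma<1/r$, then as $j_2\to\infty$,
\begin{equation}\label{eq:LSW}
2^{j_2r\gamma/2}\,A_1(X\star\psi_{j_1})\star\psi_{j_2}(2^{j_2}t)\ \Longrightarrow\ \nu\,Z\big(\psi(\cdot+t)\big)
\end{equation}
in finite-dimensional distributions. The constant $\nu$ is nonzero. For the modulus, $r=2$ and $\nu>0$. We use \eqref{eq:LSW} only to interpret our results, which concern the variables $V_f$.

A {\em diagram} $\cD$ is a perfect matching of $k$ groups of $r$ points in which no pair lies inside a group. If $n_{ij}$ pairs join groups $i$ and $j$, give the edge $\{i,j\}$ the weight $\gamma n_{ij}$, and omit it if $n_{ij}=0$. Each connected component of the resulting graph is $s$-regular. The diagram formula \cite{major,PT}, together with \eqref{eq:riesz}, gives the joint cumulants
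\begin{equation}\label{eq:diagram}
\kappa\big(Z(f_1),\dots,Z(f_k)\big)=\sum_{\cD\text{ connected}}\Lambda_{\cD}(f_1,\dots,f_k).
\end{equation}
The joint moment is the sum, over all diagrams, of the product of the integrals of the components.

\subsection{Earlier results and the origin of the methods}

Limits of the form $Z(f)$ go back to Dobrushin and Major \cite{DM} and Taqqu \cite{taqqu}. They appear for wavelet coefficients in \cite{BT,CRTT}. The sequels to \cite{LSW} treat deeper networks with quadratic activation \cite{LSW2} and non-Gaussian inputs \cite{LSW3}. When $r=2$ and $f$ is the indicator of an interval, $V_f$ has the Rosenblatt law. Veillette and Taqqu \cite{VT} compute its cumulants and show that it moves from chi-square to normal as $\gamma$ goes from $0$ to $1/2$. Bai and Taqqu \cite{BaiT} obtain the rate $\varepsilon^{3/2}$ at the normal end. These last two works concern one fixed test function.

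Bounds valid for all $f$ follow from \eqref{eq:CS}, which compares $V_f$ with a normalized Hermite polynomial of one Gaussian variable. Such comparisons hold on a whole Wiener chaos, as do those in \cite{NPbook,chaos}, so they cannot detect $\gamma$. We know of no earlier determination of $\sup_f\kappa_k(V_f)$ for any $k\ge3$ with $rk$ even.

The closest analytic results are Beckner's sharp bound for \eqref{eq:xspace} in terms of Lebesgue norms \cite[Theorem 6]{beckner} and Morpurgo's trace inequalities \cite{morpurgo}. They do not bound standardized cumulants, since the variance $r!\|f\|_s^2$ does not control a Lebesgue norm of $f$. Their main tool, symmetric decreasing rearrangement, increases the Riesz energy, which here is the denominator.

We replace $\hat f$ by $|\hat f|$ instead. Rearrangement in Fourier space, with an analysis of the phase in the case of equality, is due to Lenzmann and Sok \cite{LS}; a sumset argument for the Fourier support appears in \cite{BLS}. The idea of imposing a symmetry in every stereographic frame is Lieb's \cite{lieb}; see also \cite{CL}. Our existence proof follows the concentration-compactness scheme of \cite{lions,gerard}, adapted to integrals over a graph. Lemma \ref{lem:zeta} uses the interpolation between infinitely divisible laws of \cite{HPS}.

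\section{Main Results}\label{sec:main}

We begin with the analytic inequality and then give its three consequences for NAST.

\subsection{A sharp inequality for diagram integrals}

\begin{Theorem}\label{thm:graph}
Let $d\ge1$ and $0<s<d$, and let $G$ be an $s$-regular graph with $k\ge3$ vertices. For all $f_1,\dots,f_k\in\cE_s$,
\begin{equation}\label{eq:sharp}
|\Lambda_G(f_1,\dots,f_k)|\le\frac{J_G}{I(s)^{k/2}}\prod_{i=1}^k\|f_i\|_s .
\end{equation}
For nonzero $f_i$, equality holds if and only if all the $f_i$ are multiples of the same bubble $b_{y,\tau}$.
\end{Theorem}

\begin{Remark}
Lieb's inequality \cite{lieb} bounds $\|f\|_s$ by a multiple of the $L^{2d/(2d-s)}$ norm of $f$, with equality for bubbles. Inserting it in \eqref{eq:sharp} recovers Beckner's sharp inequality for these graphs.
\end{Remark}

\subsection{The extremal law}

From now on $d=1$ and $s=r\gamma$. Put $V_*=V_b$, where $b(t)=(1+t^2)^{s/2-1}$, and $\kappa_k^*=\kappa_k(V_*)$. By \eqref{eq:sphere} and \eqref{eq:diagram},
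\begin{equation}\label{eq:kstar}
\kappa_k^*=\big(r!\,I(s)\big)^{-k/2}\sum_{\cD\text{ connected}}J_{\cD}.
\end{equation}

\begin{Theorem}\label{thm:law}
Let $r\ge2$ and $0<\gamma<1/r$.

\textup{(a)} For $k\ge3$ and nonzero $f_1,\dots,f_k\in\cE_s$,
\begin{equation}\label{eq:dominate}
|\kappa(V_{f_1},\dots,V_{f_k})|\le\kappa_k^*,\qquad|\E[V_{f_1}\cdots V_{f_k}]|\le\E V_*^k .
\end{equation}
If $rk$ is odd, all these quantities vanish. If $rk$ is even, equality holds in either bound if and only if the $f_i$ are multiples of the same bubble. In particular, both bounds are then strict for wavelets.

\textup{(b)} For $\delta>0$, the formula
\begin{equation}\label{eq:example}
\widehat{\psi^\delta}(\lambda)=\Big(\frac{\lambda^2}{\delta^2+\lambda^2}\Big)^{\alpha/2}\,\hat b(\lambda)
\end{equation}
defines a wavelet in $\cW_\alpha$, and $V_{\psi^\delta}\to V_*$ in every $L^p$, $p<\infty$, as $\delta\downarrow0$. Hence no bound in \eqref{eq:dominate} can be lowered on $\cW_\alpha$. Moreover, $\cW_\alpha$ is dense in $\cE_s$.
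\end{Theorem}

Taking translates of $\psi$, or linear combinations of them, for the $f_i$ gives bounds on all finite-dimensional distributions of the limit in \eqref{eq:LSW}. With Markov's inequality, \eqref{eq:dominate} also gives tail bounds that do not depend on the wavelet.

The extremal values are explicit in the cases of most interest. Define
\[
\theta(s)=\frac{\Gamma(1-\frac{3s}4)\,\Gamma(1-\frac s2)^3}{\Gamma(1-\frac s4)^3\,\Gamma(1-s)^{3/2}},\qquad
\ell_n=\prod_{m=0}^{|n|-1}\frac{m+\gamma/2}{m+1-\gamma/2},\qquad S_k=\sum_{n\in\mathbb Z}\ell_n^k ,
\]
with $\ell_0=1$.

\begin{Corollary}\label{cor:explicit}
\textup{(a)} If $r$ is even, the set of skewnesses $\{\E V_\psi^3:\psi\in\cW_\alpha\}$ is the open interval $(-\kappa_3^*,\kappa_3^*)$, and
\[
\kappa_3^*=\frac{(r!)^{3/2}}{((r/2)!)^3}\,\theta(r\gamma).
\]
\textup{(b)} If $r=2$, then
\begin{equation}\label{eq:series}
V_*\overset d=\frac1{\sqrt{2S_2}}\sum_{n\in\mathbb Z}\ell_n(N_n^2-1),\qquad\kappa_k^*=2^{k/2-1}(k-1)!\,\frac{S_k}{S_2^{k/2}},\qquad S_2=\frac{I(2\gamma)}{I(\gamma)^2}.
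\end{equation}
\end{Corollary}

\subsection{Lower bounds for the chi-square approximation}

Let $\chi=(N^2-1)/\sqrt2$. We use the distances
\begin{align*}
\zeta_3(Y,Y')&=\sup\{|\E g(Y)-\E g(Y')|:g\in C^3(\R),\ \|g'''\|_\infty\le1\},\\
d_K(Y,Y')&=\sup_x|P(Y\le x)-P(Y'\le x)|.
\end{align*}

\begin{Theorem}\label{thm:chi}
Let $r=2$ and $0<\gamma<1/2$. Then
\begin{equation}\label{eq:zeta}
\inf_{\psi\in\cW_\alpha}\zeta_3(V_\psi,\chi)=\frac{\sqrt2}3\big(1-\theta(2\gamma)\big)>0,
\end{equation}
and the infimum is not attained. There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:kol}
c\sqrt\gamma\le\inf_{\psi\in\cW_\alpha}d_K(V_\psi,\chi)\le C\sqrt\gamma .
\end{equation}
Both lower bounds hold for $V_f$ with any nonzero $f\in\cE_{2\gamma}$.
\end{Theorem}

The simulation that accompanies Theorem 3 of \cite{LSW} has $\gamma=0.3$. Here $\theta(0.6)=0.777\ldots$, so every wavelet gives a limit with skewness below $2.2$, whereas $\chi$ has skewness $2\sqrt2=2.828\ldots$. The distance in \eqref{eq:zeta} exceeds $0.1$.

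\subsection{Uniform Gaussian limits at the boundary of the central regime}

\begin{Theorem}\label{thm:clt}
Fix $r\ge2$ and let $\varepsilon=1-r\gamma$. For all sufficiently small $\varepsilon>0$, with constants depending only on $r$,
\[
\sup_{\psi\in\cW_\alpha}d_{TV}(V_\psi,N)\asymp
\begin{cases}\varepsilon^{3/2}&\text{if $r$ is even},\\ \varepsilon^2&\text{if $r$ is odd}.\end{cases}
\]
\end{Theorem}

Thus no choice of wavelets, even one that depends on $\gamma$, keeps the limit away from the normal law as $r\gamma\uparrow1$.

\begin{Remark}
The normalized second-order scattering moments in \cite{LSW} involve $\E|V_\psi|$. H\"older's inequality and Theorem \ref{thm:law} give $\E|V_\psi|>(3+\kappa_4^*)^{-1/2}$. We do not determine the best lower bound, and it is not always given by $V_*$.

Indeed, let $r=2$ and $f=b-b_{y,1}$ with $y\to\infty$. Since $b_{y,1}$ tends weakly to $0$, Lemma \ref{lem:split} shows that the mixed cumulants of $Z(b)$ and $Z(b_{y,1})$ tend to $0$. So $V_f$ tends in law to $(V_*-V_*')/\sqrt2$, where $V_*'$ is an independent copy of $V_*$. As $\gamma\to0$, \eqref{eq:series} shows that the first absolute moment of this limit tends to $\E|N_1^2-N_2^2|/2=2/\pi$. This is smaller than $\lim\E|V_*|=\E|\chi|=2/\sqrt{\pi e}$. By density, for small $\gamma$ some wavelets satisfy $\E|V_\psi|<\E|V_*|$.
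\end{Remark}

\section{Proofs of Results in Section \ref{sec:main}}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:graph}}

Let $M\in(0,1]$ be the supremum of $\Lambda_G$ over $k$-tuples of unit vectors of $\cE_s$. A {\em maximizer} is a tuple of unit vectors at which $\Lambda_G=M$. The maps $T_{y,\tau}$ and $Q_R$, applied to all entries, send maximizers to maximizers. We prove three claims.
\begin{itemize}
\item[(a)] A maximizer exists.
\item[(b)] For every maximizer there is $y\in\R^d$ such that, for every $i$, we have $\hat f_i(\xi)=\pm e^{-iy\cdot\xi}|\hat f_i(\xi)|$ and $\hat f_i(\xi)\neq0$ almost everywhere, with a sign that depends only on $i$.
\item[(c)] The entries of every maximizer are multiples of the same bubble.
\end{itemize}
Claims (a) and (c) show that $M$ is the normalized value of $\Lambda_G$ at $(b,\dots,b)$, which is $J_GI(s)^{-k/2}$. They also give the cases of equality, since changing the sign of one $f_i$ changes the sign of $\Lambda_G$.

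\medskip
\noindent{\it Proof of (a):}
Take unit vectors $f_i^n$ with $\Lambda_G(f_1^n,\dots,f_k^n)\to M$. Choose $L$ in Lemma \ref{lem:conc} so that $C2^{-cL}<M/2$. The lemma then gives $(y_n,\tau_n)$ such that $|\mathcal P(T_{y_n,\tau_n}f_1^n)|$ is bounded away from $0$ for large $n$, where $\mathcal P$ is a fixed bounded linear functional. Apply $T_{y_n,\tau_n}$ to all entries and pass to a subsequence. We may then assume that $f_i^n\to f_i$ weakly for every $i$, with $f_1\ne0$.

Put $g_i^n=f_i^n-f_i$, $t_i=\|f_i\|_s$ and $u_i=(1-t_i^2)^{1/2}$, so that $\|g_i^n\|_s\to u_i$. Expand $\Lambda_G(f_1+g_1^n,\dots,f_k+g_k^n)$ by multilinearity. By Lemma \ref{lem:split}, all terms tend to zero except possibly $\Lambda_G(f_1,\dots,f_k)$ and $\Lambda_G(g_1^n,\dots,g_k^n)$. Dividing by $M$ and using H\"older's inequality,
\[
1\le\prod_it_i+\prod_iu_i\le\prod_i(t_i^k+u_i^k)^{1/k}\le1 .
\]
Since $k\ge3$ and $t_i^2+u_i^2=1$, each $t_i$ is $0$ or $1$. As $t_1>0$, we have $u_1=0$, and hence $\prod_it_i=1$. So $f_i^n\to f_i$ in norm, and $(f_i)$ is a maximizer.

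\medskip
\noindent{\it Proof of (b):}
Because $G$ is connected, the linear map $(\eta_e)\mapsto(\xi_i)$ is onto the subspace $\mathcal H=\{\xi_1+\dots+\xi_k=0\}$. The image of $\prod_e\mu_{w_e}$ therefore has a strictly positive density $K$ with respect to $d\xi_2\cdots d\xi_k$. It is finite almost everywhere, by \eqref{eq:CS} applied to indicators of balls.

Let $(f_i)$ be a maximizer. The even function $|\hat f_i|$ is the Fourier transform of a unit vector $f_i^\sharp\in\cE_s$, and
\[
M=\int_{\mathcal H}K\prod_i\hat f_i(\xi_i)\le\int_{\mathcal H}K\prod_i|\hat f_i(\xi_i)|\le M .
\]
So $(f_i^\sharp)$ is also a maximizer, and
\begin{equation}\label{eq:positive}
\prod_i\hat f_i(\xi_i)\ge0\quad\text{almost everywhere on }\mathcal H .
\end{equation}

We next show that the symmetric sets $E_i=\{\hat f_i\ne0\}$ have full measure. The functional $g\mapsto\Lambda_G(g,f_2^\sharp,\dots,f_k^\sharp)$ has norm $M$ and attains it at $f_1^\sharp$. It is therefore $M\langle g,f_1^\sharp\rangle_s$. Take $\hat g=1_E$ with $E$ bounded and symmetric:
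\[
M\int_E|\hat f_1|\,d\mu_s=\int_{\mathcal H}K\,1_E(\xi_1)\prod_{i\ge2}|\hat f_i(\xi_i)| .
\]
Comparing the sets $E$ for which the two sides vanish, we see that $E_1$ agrees up to a null set with
\[
O_1=\{1_{E_2}\star\cdots\star1_{E_k}>0\}.
\]
This set is nonempty and symmetric. It is open, because the convolution has at least two factors and so is an increasing limit of continuous functions. Define $O_2,\dots,O_k$ in the same way. Replacing each $E_i$ by $O_i$ in the convolutions gives the sumset identities
\[
O_1=O_2+O,\qquad O_2=O_1+O,\qquad\text{where }O=O_3+\dots+O_k .
\]
Thus $O_1=O_1+O+O$. Since $O$ is nonempty, open and symmetric, $O+O$ contains a ball about the origin. Hence $O_1=\R^d$, and likewise $O_i=\R^d$ for all $i$.

The phases $\vartheta_i=\hat f_i/|\hat f_i|$ are now defined almost everywhere, and $\vartheta_i(-\xi)=\overline{\vartheta_i(\xi)}$. By \eqref{eq:positive},
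\begin{equation}\label{eq:pexider}
\vartheta_1(\xi_2+\dots+\xi_k)=\vartheta_2(\xi_2)\cdots\vartheta_k(\xi_k)\quad\text{almost everywhere}.
\end{equation}
For $i\ge3$, choose $\phi_i\in C_c^\infty$ with $\int\phi_i\vartheta_i=1$. Integrating \eqref{eq:pexider} against $\prod_{i\ge3}\phi_i(\xi_i)$ shows that $\vartheta_2$ agrees almost everywhere with a smooth function. After relabeling, the same holds for every $\vartheta_i$, so \eqref{eq:pexider} holds everywhere. Logarithmic differentiation gives
\[
(\nabla\vartheta_i/\vartheta_i)(\xi_i)=(\nabla\vartheta_1/\vartheta_1)(\xi_2+\dots+\xi_k),\qquad i\ge2 .
\]
There are at least two free variables, so all these logarithmic gradients equal one constant vector. It has the form $-iy$ with $y\in\R^d$, because $|\vartheta_i|=1$. Finally, $\vartheta_i(0)$ is real, so $\vartheta_i(\xi)=\pm e^{-iy\cdot\xi}$.

\medskip
\noindent{\it Proof of (c):}
Let $(f_i)$ be a maximizer, and put $\Phi(z,\tau)=|\langle f_1,b_{z,\tau}\rangle_s|$. This function is continuous. It tends to zero as $(z,\tau)$ leaves compact subsets of $\R^d\times(0,\infty)$. To check this, approximate $\hat f_1$ and $\hat b$ by functions in $C_c^\infty(\R^d\setminus\{0\})$. The inner product then vanishes for $\tau$ outside a compact set, and on that set it decays in $z$ uniformly.

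By (b) and $\hat b>0$, the function $\Phi$ is not identically zero, so it attains a positive maximum. After applying one map $T_{z,\tau}$ to all entries, we may assume that the maximum is attained at the bubble $b$.

Fix $R\in O(d+1)$. Then $(Q_Rf_i)$ is a maximizer. Since $Q_R$ permutes the bubbles and fixes $b$, the overlap of $Q_Rf_1$ with a bubble is again largest at $b$. Let $y$ be the point that (b) provides for $(Q_Rf_i)$. Then
\[
|\langle Q_Rf_1,b_{z,1}\rangle_s|=\Big|\int e^{i(z-y)\cdot\xi}\,|\widehat{Q_Rf_1}(\xi)|\,\hat b(\xi)\,\mu_s(d\xi)\Big| .
\]
The right side is the modulus of the Fourier transform of a positive integrable function, so its only maximum is at $z=y$. Hence $y=0$, and every $Q_Rf_i$ is even.

The map $x\mapsto-x$ corresponds under $\Pi$ to $R_0=\mathrm{diag}(-1,\dots,-1,1)$. We have thus shown that each $f_i$ is fixed by $Q_{R^{-1}R_0R}$ for every $R$. The matrices $R^{-1}R_0R$ are the negatives of all hyperplane reflections, and their pairwise products generate $SO(d+1)$. So $f_i$ is $SO(d+1)$-invariant.

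Approximate $f_i$ by $\Pi^*F$ with $F\in C(S^d)$, and average over $SO(d+1)$. This does not increase the error, and it replaces $F$ by a constant. Therefore $f_i$ is a multiple of $\Pi^*1$, and hence of $b$. \qed

\subsection{Proof of Theorem \ref{thm:law}}

\noindent{\it Proof of (a):}
Normalize so that $\|f_i\|_s=\|b\|_s$. For a connected diagram, Theorem \ref{thm:graph} gives $|\Lambda_\cD(f_1,\dots,f_k)|\le\Lambda_\cD(b,\dots,b)$. Summing in \eqref{eq:diagram} proves the bound for cumulants. For moments, apply the same bound to each component with at least three vertices, and the Cauchy--Schwarz inequality to each component with two.

If $rk$ is odd, there are no diagrams. If $rk$ is even, there is a connected one. For even $r$, take a cycle with all multiplicities $r/2$. For odd $r$, take a cycle with multiplicities alternately $1$ and $r-1$. Equality in \eqref{eq:dominate} forces equality in \eqref{eq:sharp} for this diagram, so the $f_i$ are multiples of the same bubble. The converse follows from invariance under $T_{y,\tau}$. A wavelet has integral zero, so it is not a multiple of a bubble.

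\medskip
\noindent{\it Proof of (b):}
Since $0<\alpha<2$, we have $(1-z)^{\alpha/2}=1-\sum_{m\ge1}p_mz^m$ on $[0,1]$, with $p_m\ge0$ and $\sum p_m=1$. Take $z=\delta^2/(\delta^2+\lambda^2)$, the Fourier transform of the density $\frac\delta2e^{-\delta|t|}$. This shows that $\psi^\delta=b-b\star q_\delta$ for a probability density $q_\delta$. So $\psi^\delta$ is real and lies in $L^1\cap L^2$. The function $(\delta^2+\lambda^2)^{-\alpha/2}\hat b(\lambda)$ is bounded, continuous and positive, so $\psi^\delta\in\cW_\alpha$. By dominated convergence, $\psi^\delta\to b$ in $\cE_s$, which gives the convergence of $V_{\psi^\delta}$.

Finally, if $f\in\cE_s$ and $\hat f\in C_c^\infty(\R\setminus\{0\})$, then $f+t\psi^1\in\cW_\alpha$ for every $t>0$. Letting $t\downarrow0$ proves density. \qed

\subsection{Proof of Corollary \ref{cor:explicit}}

Let $r$ be even and $k=3$. There are $(r!)^3/((r/2)!)^3$ diagrams, and each is a triangle with weights $s/2$. Formulas \eqref{eq:kstar} and \eqref{eq:dyson} give the value of $\kappa_3^*$. The skewness is continuous on the convex set $\cW_\alpha$, so its range is an interval. This interval lies in $(-\kappa_3^*,\kappa_3^*)$ by Theorem \ref{thm:law}(a). It comes arbitrarily close to both ends, because $b$ and $-b$ are limits of wavelets.

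Now let $r=2$. For $k\ge3$ there are $2^{k-1}(k-1)!$ connected diagrams, and each is a $k$-cycle with weights $\gamma$. The function $|1-e^{it}|^{-\gamma}$ is square integrable on the circle, and by a classical beta integral its $n$-th Fourier coefficient is
\[
\frac{(-1)^n\,\Gamma(1-\gamma)}{\Gamma(1-\frac\gamma2+n)\,\Gamma(1-\frac\gamma2-n)}=I(\gamma)\,\ell_n .
\]
Hence $J_\cD=I(\gamma)^kS_k$, and Parseval's identity gives $I(2\gamma)=I(\gamma)^2S_2$. Substituting in \eqref{eq:kstar} gives the formula for $\kappa_k^*$. The series in \eqref{eq:series} has the same cumulants. Its moment generating function is finite near $0$, so they determine its law. \qed

\subsection{Proof of Theorem \ref{thm:chi}}

As an element of the second chaos, $V=V_f$ has the law of $\sum_na_n(N_n^2-1)$, where $2\sum_na_n^2=1$ (see \cite[Section 2.7]{NPbook}).

\medskip
\noindent{\it Proof of \eqref{eq:zeta}:}
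Lemma \ref{lem:zeta} gives $\zeta_3(V,\chi)=(2\sqrt2-\E V^3)/6$. We have $\E V^3\le\kappa_3^*=2\sqrt2\,\theta(2\gamma)$, and by Corollary \ref{cor:explicit}(a) this is the supremum over $\cW_\alpha$ and is not attained there. By \eqref{eq:series}, $\theta(2\gamma)=S_3/S_2^{3/2}$. This is less than $1$, because more than one $\ell_n$ is nonzero.

\medskip
\noindent{\it Proof of the lower bound in \eqref{eq:kol}:}
Since $\kappa_4(V)=48\sum a_n^4$, Theorem \ref{thm:law} and \eqref{eq:series} give $4\sum a_n^4\le S_4/S_2^2\le1/S_2$. Also $S_2\ge1+2\ell_1^2$, and $\gamma/2\le\ell_1\le1/3$. Hence $1-4\sum a_n^4\ge\gamma^2/3$. It follows that
\begin{equation}\label{eq:cf}
|\E e^{itV}|^{-4}=\prod_n(1+4a_n^2t^2)\ge16t^4\sum_{m<n}a_m^2a_n^2=2t^4\Big(1-4\sum_na_n^4\Big)\ge\tfrac23\gamma^2t^4 .
\end{equation}
Fix $w\in C_c^\infty((1,2))$ with $w\ge0$ and $\int w=1$. For $T\ge1$, put
\[
g(x)=\int w(u)\,e^{iTu(x+1/\sqrt2)}du .
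\]
The number $C_w=\int|g'|$ is finite and does not depend on $T$. Integration by parts gives $|\E g(V)-\E g(\chi)|\le C_w\,d_K(V,\chi)$.

By \eqref{eq:cf}, $|\E g(V)|\le2/(T\sqrt\gamma)$. On the other hand,
\[
\E g(\chi)=\int w(u)(1-i\sqrt2\,Tu)^{-1/2}du .
\]
For $1<u<2$, the last factor has argument in $[0,\pi/4]$ and modulus at least $(3T)^{-1/2}$. So $\mathrm{Re}\,\E g(\chi)\ge(6T)^{-1/2}$. Taking $T=96/\gamma$ yields
\[
C_w\,d_K(V,\chi)\ge\frac{\sqrt\gamma}{24}-\frac{\sqrt\gamma}{48}=\frac{\sqrt\gamma}{48}.
\]

\medskip
\noindent{\it Proof of the upper bound in \eqref{eq:kol}:}
We may assume $\gamma\le1/4$. The function $S_2=\Gamma(1-2\gamma)\Gamma(1-\gamma/2)^4/\Gamma(1-\gamma)^4$ is smooth in $\gamma\in[0,1/4]$, with value $1$ and derivative $0$ at the origin. So $\varrho=S_2^{-1/2}$ is bounded below and equals $1-O(\gamma^2)$. By \eqref{eq:series}, $V_*$ has the law of $\varrho\chi+Y$, where $Y$ is independent of $\chi$ and $\E Y^2=1-\varrho^2=O(\gamma^2)$.

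The distribution function $F$ of $\chi$ is H\"older continuous of order $1/2$. It vanishes on $(-\infty,-1]$, and $xF'(x)$ is bounded on $[1,\infty)$. Therefore, uniformly in $x$,
\[
|P(V_*\le x)-F(x)|\le\E\Big|F\Big(\frac{x-Y}\varrho\Big)-F\Big(\frac x\varrho\Big)\Big|+\Big|F\Big(\frac x\varrho\Big)-F(x)\Big|\le C\,\E|Y|^{1/2}+C\gamma\le C'\sqrt\gamma .
\]
Finally, $d_K(V_{\psi^\delta},V_*)\to0$ by Theorem \ref{thm:law}(b), since $V_*$ has a continuous distribution function. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

We first show that $J_\cD\asymp1$, uniformly in $0<\gamma\le1/r$, for each connected diagram with $k=3$ or $k=4$. The quantity $(|\omega-\omega'|/2)^{-w}$ is at least $1$ and increases with $w$. So $J_\cD\ge2^{-k/2}$, and for the upper bound it suffices to show that the integral defining $J_\cD$ is finite at $\gamma=1/r$. For $k=3$, this is \eqref{eq:dyson} with $w=1/2$.

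For $k=4$, regularity forces $n_{12}=n_{34}$, $n_{13}=n_{24}$ and $n_{14}=n_{23}$. By connectedness we may label the vertices so that $q=n_{12}/r\in(0,1)$. Put
\[
P_1=|\omega_1-\omega_2||\omega_3-\omega_4|,\quad P_2=|\omega_1-\omega_3||\omega_2-\omega_4|,\quad P_3=|\omega_1-\omega_4||\omega_2-\omega_3| .
\]
The integrand is $P_1^{-q}P_2^{-n_{13}/r}P_3^{-n_{14}/r}$, which is at most $P_1^{-q}(P_2^{q-1}+P_3^{q-1})$. Each of the two terms has integral $\|K_q\star K_{1-q}\|_{L^2(S^1)}^2$, where $K_w(\omega)=|1-\omega|^{-w}$. This is finite by Young's inequality, because $K_q\in L^{2/(1+q)}$ and $K_{1-q}\in L^{2/(2-q)}$.

By \eqref{eq:dyson}, $I(1-\varepsilon)\sim1/(\pi\varepsilon)$. So \eqref{eq:kstar} gives $\kappa_4^*\asymp\varepsilon^2$. It also gives $\kappa_3^*\asymp\varepsilon^{3/2}$ for even $r$, while $\kappa_3^*=0$ for odd $r$. Thus $\max(\kappa_3^*,\kappa_4^*)$ has the order claimed in the theorem.

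We now use the optimal fourth moment theorem \cite[Theorem 1.2]{NP}. It states that if $F_n$ lie in a fixed Wiener chaos of order at least two, have unit variance, and satisfy $\kappa_4(F_n)\to0$, then
\[
d_{TV}(F_n,N)\asymp\max\big(|\kappa_3(F_n)|,\kappa_4(F_n)\big),
\]
with constants that may depend on the sequence. By Theorem \ref{thm:law}(a), it applies to $F_n=V_{\psi_n}$ for every sequence $\varepsilon_n\to0$ and every choice of wavelets $\psi_n$.

If the upper bound in Theorem \ref{thm:clt} failed, there would be such a sequence along which $d_{TV}(F_n,N)/\max(\kappa_3^*,\kappa_4^*)\to\infty$. This contradicts \eqref{eq:dominate}. If the lower bound failed along some $\varepsilon_n\to0$, Theorem \ref{thm:law}(b) would let us choose $\psi_n$ whose third and fourth cumulants are at least half the extremal ones, again a contradiction. \qed

\appendix

\section{Mixed terms vanish}

\begin{Lemma}\label{lem:split}
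Let $G$ be an $s$-regular graph, and let $S$ be a nonempty proper subset of its vertices. Suppose that $f_i^n=f_i$ is fixed for $i\in S$, and that $f_j^n\to0$ weakly in $\cE_s$ for $j\notin S$. Then $\Lambda_G(f_1^n,\dots,f_k^n)\to0$.
\end{Lemma}

\begin{proof}
For $k=2$ this is the definition of weak convergence, so let $k\ge3$. Choose an edge $e=\{i,j\}$ with $i\in S$ and $j\notin S$, and put $w=w_e<s$. The function $\hat f_i(\xi_i)$ is a limit in $L^2$ of finite sums of products $h(\eta_e)F$, where $h\in C_c(\R^d\setminus\{0\})$ and $F$ is a square integrable function of the other variables at $i$. By \eqref{eq:CS}, the error of this approximation is small uniformly in $n$. So it suffices to treat one such product.

Integrate over $\eta_e$ first, and apply \eqref{eq:CS} to the remaining variables. By \eqref{eq:riesz} and the symmetry of $\mu_w$, it is enough to show that
\[
H_n(\xi)=\int\hat f_j^n(\xi+\eta)\,h(\eta)\,\mu_w(d\eta)
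\]
tends to $0$ in $L^2(\mu_{s-w})$.

The measure $h\,d\mu_w$ has a bounded density supported in a ball $\{|\eta|\le L\}$. On bounded sets, Lebesgue measure is at most a multiple of $\mu_s$. Hence $H_n\to0$ pointwise, and $H_n$ is bounded on bounded sets uniformly in $n$. By dominated convergence, $\int_{|\xi|\le A}|H_n|^2d\mu_{s-w}\to0$ for every $A$. For $A\ge2L$, the Cauchy--Schwarz inequality gives
\[
\int_{|\xi|>A}|H_n|^2d\mu_{s-w}\le C\int_{|\eta|\le L}\int_{|\xi|>A}|\hat f_j^n(\xi+\eta)|^2|\xi|^{s-w-d}\,d\xi\,d\eta\le C'A^{-w}\|f_j^n\|_s^2 .
\]
The norms $\|f_j^n\|_s$ are bounded, so letting $A\to\infty$ finishes the proof.
\end{proof}

\section{Large diagram integrals force concentration}

Let $\mathcal P(g)=\int_{1\le|\xi|<2}\hat g(\xi)\,d\xi$. This is a bounded linear functional on $\cE_s$.

\begin{Lemma}\label{lem:conc}
Let $G$ be an $s$-regular graph with $k\ge3$. There are constants $c,C>0$, and for each integer $L\ge1$ a constant $C_L$, such that for all unit vectors $f_1,\dots,f_k\in\cE_s$,
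\[
|\Lambda_G(f_1,\dots,f_k)|\le C2^{-cL}+C_L\sup_{y,\tau}|\mathcal P(T_{y,\tau}f_1)| .
\]
\end{Lemma}

\begin{proof}
Write $g=f_1$. Choose an edge $e=\{1,j\}$, and put $a=w_e$ and $a'=s-a>0$. Let $B$ be the supremum of
\begin{equation}\label{eq:B}
\Big|\iint\hat g(\eta+\eta')\,u(\eta)\,v(\eta')\,\mu_a(d\eta)\,\mu_{a'}(d\eta')\Big|
\end{equation}
over complex unit vectors $u\in L^2(\mu_a)$ and $v\in L^2(\mu_{a'})$. This is the norm of $\hat g(\eta+\eta')$ as an integral operator from $L^2(\mu_a)$ to $L^2(\mu_{a'})$. Integrate $\hat g(\xi_1)\hat f_j(\xi_j)$ over $\eta_e$. By \eqref{eq:riesz}, the result has $L^2$ norm at most $B$ in the other variables at the vertices $1$ and $j$. These variables are distinct, since $G$ is simple. Now \eqref{eq:CS} gives $|\Lambda_G|\le B$.

It remains to bound \eqref{eq:B}. Restrict $\hat g$, $u$ and $v$ to the dyadic shells $\{2^n\le|\cdot|<2^{n+1}\}$ with $n=l$, $m$ and $m'$, respectively. Let $\mathsf g_l,\mathsf u_m,\mathsf v_{m'}$ be the norms of these pieces in $L^2(\mu_s)$, $L^2(\mu_a)$ and $L^2(\mu_{a'})$. Each of the three sequences has $\ell^2$ norm $1$. Let $B_{lmm'}$ be the corresponding part of the integral. After absorbing the densities of $\mu_a$ and $\mu_{a'}$ into $u$ and $v$, the three pieces have Lebesgue $L^2$ norms comparable to
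\begin{equation}\label{eq:pieces}
2^{l(d-s)/2}\mathsf g_l,\qquad2^{m(a-d)/2}\mathsf u_m,\qquad2^{m'(a'-d)/2}\mathsf v_{m'} .
\end{equation}
The term $B_{lmm'}$ vanishes unless the two largest indices differ by at most $1$. Let $\Delta$ be the difference between the largest and the smallest index.

\medskip
\noindent{\it Terms with $\Delta>L$.}
Use Young's inequality, with the $L^1$ norm on the piece of smallest index. This bounds $|B_{lmm'}|$ by $C2^{d\min(l,m,m')/2}$ times the product of the quantities in \eqref{eq:pieces}. Up to a bounded factor, the total power of $2$ is $2^{-\Delta(2d-s)/2}$, $2^{-\Delta a/2}$ or $2^{-\Delta a'/2}$, according as $l$, $m$ or $m'$ is smallest. Hence
\[
|B_{lmm'}|\le C2^{-c\Delta}\,\mathsf g_l\mathsf u_m\mathsf v_{m'},\qquad c=\min(a,a')/2 .
\]
For each $\Delta$, only a bounded number of pairs $(m-l,m'-l)$ contribute. For each such pair, the sum of $\mathsf g_l\mathsf u_m\mathsf v_{m'}$ over $l$ is at most $1$. So these terms contribute at most $C2^{-cL}$.

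\medskip
\noindent{\it Terms with $\Delta\le L$.}
Let $g_l$ be the inverse Fourier transform of the $l$-th piece of $\hat g$. Parseval's identity writes $B_{lmm'}$ as the integral of $g_l$ times the Fourier transforms of the other two pieces. By \eqref{eq:pieces},
\[
|B_{lmm'}|\le C_L\,2^{-l(d-s/2)}\|g_l\|_\infty\,\mathsf u_m\mathsf v_{m'} .
\]
A change of variables gives
\[
2^{-l(d-s/2)}g_l(x)=(2\pi)^{-d}\,\mathcal P(T_{-2^lx,\,2^l}\,g).
\]
The sum of $\mathsf u_m\mathsf v_{m'}$ over the triples with $\Delta\le L$ is at most $(2L+1)^2$. This gives the second term in the lemma.
\end{proof}

\section{The Zolotarev distance to the chi-square law}

\begin{Lemma}\label{lem:zeta}
If $V=\sum_na_n(N_n^2-1)$ and $2\sum_na_n^2=1$, then $\zeta_3(V,\chi)=(2\sqrt2-\E V^3)/6$.
\end{Lemma}

\begin{proof}
Let $\Xi=2UU'$, where $U$ and $U'$ are independent with densities $ue^{-u}$ on $(0,\infty)$ and $2(1-u)$ on $(0,1)$. Then $\Xi\ge0$ and $\E\Xi=4/3$. For real $a$ and $z$, the L\'evy--Khintchine formula for the gamma law and Taylor's formula give
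\[
\log\E e^{iza(N^2-1)}=\int_0^\infty(e^{2izau}-1-2izau)\frac{e^{-u}}{2u}\,du=-z^2a^2\,\E e^{iza\Xi}.
\]
Both $V$ and $\chi$ are infinitely divisible. For $0\le t\le1$, let $Y_t$ be independent of $\Xi$, with characteristic function $(\E e^{izV})^{1-t}(\E e^{iz\chi})^t$. Differentiate this function in $t$ and use $\sum a_n^2=1/2$. For $g(x)=e^{izx}$ we obtain
\begin{equation}\label{eq:interp}
\E g(\chi)-\E g(V)=\int_0^1\sum_na_n^2\,\E\big[g''(Y_t+\Xi/\sqrt2)-g''(Y_t+a_n\Xi)\big]\,dt .
\end{equation}
By Fourier inversion, \eqref{eq:interp} holds for $g\in C_c^\infty$. The fourth moments of $Y_t$ are bounded in $t$, so cutting off and mollifying extends it to every $g\in C^3$ with $\|g'''\|_\infty\le1$.

Since $a_n\le1/\sqrt2$ and $\E V^3=8\sum a_n^3$, the right side of \eqref{eq:interp} is at most
\[
\frac43\sum_na_n^2\Big(\frac1{\sqrt2}-a_n\Big)=\frac{2\sqrt2-\E V^3}6
\]
in absolute value. Equality holds for $g(x)=x^3/6$.
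\end{proof}

\end{document}
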